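# Sharp exponents for pointwise density estimation based on negatively associated data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax exponent of the pointwise $L^p$ ($1\le p<\infty$) risk for a density observed through a biased, negatively associated sample whose covariance tails decay like $k^{-a}$. The exponent is found for every $a$, every $p$ and every Besov smoothness $s>1/r$. It changes form at $a=1$ and at $a=(5+\sqrt{17})/4$, and there is a further regime for large $p$. No polynomial decay restores the rate of independent data. Under exponential decay, an adaptive thresholding estimator attains that rate up to a logarithmic factor. The biasing function need not be monotone or continuous.

**Keywords:** Pointwise density estimation; Minimax rate; Negatively associated; Covariance decay; Biased data

## 1 Introduction

When the chance of recording an item depends on its value, the sample follows a distorted version of the distribution of interest. We observe random variables $Y_1,\dots,Y_n$ with the common density

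$$g(y)=\frac{\omega(y)f(y)}{\mu},\qquad y\in[0,1].\tag{1}$$

Here $\omega$ is known, $f$ is an unknown density supported in $[0,1]$, and $\mu=\int\omega f$. The problem is to recover $f(y)$ when the observations are negatively associated.

For independent samples, wavelet estimators in this model were studied by Ramírez and Vidakovic [18] and Chesneau [4]. Liu and Xu [13] considered negatively associated samples, and Kou and Chesneau [12] treated a related regression model. The closest work is that of Guo and Kou [9]. For nonincreasing $\omega$, $f\in B^s_{r,q}$ and $\sigma=s-1/r>0$, they state the pointwise risk bound $n^{-\sigma p/(2\sigma+1)}$ for a linear estimator, and the same bound times $(\ln n)^{3p/2}$ for an adaptive one. This is the classical pointwise rate [3]. For unbiased weakly dependent data, Ragache and Wintenberger [17] obtained it under sufficiently fast polynomial decay of dependence. Bertin and Klutchnikoff [2] obtained the adaptive rate $(\ln n/n)^{\sigma p/(2\sigma+1)}$ under decay of exponential type. Both papers also restrict the joint laws of the pairs $(Y_i,Y_j)$, typically by bounding their densities.

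Negative association gives no such control of pairs, and the argument of [9] has a gap. It splits the wavelet into two monotone functions, and its inequality (12) treats them as localized. A nonconstant monotone function is not localized, and the second moment in question is of order $2^j$, not of order one.

In this paper we find the correct rates, with matching lower bounds, over the whole scale of polynomial covariance decay. It follows that the bounds of [9] cannot hold uniformly under negative association, even if any fixed polynomial decay is added. We then show that exponential decay suffices for the adaptive bound of [9], with a smaller power of $\ln n$ and without monotonicity of $\omega$.

### 1.1 Negative association and Besov spaces

**Definition 1.1** ([1, 11]) The variables $Y_1,\dots,Y_n$ are negatively associated (NA) if
$$\operatorname{Cov}\big(F(Y_i,i\in B),\,G(Y_i,i\in B')\big)\le0$$
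whenever $B,B'$ are disjoint, $F,G$ are nondecreasing in each argument, and the covariance exists.

A *block* is a set of consecutive indices. We write
$$S_B(\psi)=\sum_{i\in B}\big(\psi(Y_i)-\mathbb E\psi(Y_i)\big).$$

**Lemma 1.1** ([11, 19]) *If the $Y_i$ are NA and $\psi:\mathbb R\to[0,1]$ is monotone, then $\mathbb ES_B(\psi)^2\le|B|$ and $\mathbb P\{|S_B(\psi)|>x\}\le2\exp(-2x^2/|B|)$ for $x>0$.*

Throughout, $1\le r,q\le\infty$, $\sigma:=s-1/r>0$, and $N>\sigma$ is an integer. The ball of radius $H$ in $B^s_{r,q}(\mathbb R)$ is denoted by $B^s_{r,q}(H)$. The symbols $\lesssim$ and $\sim$ denote one-sided and two-sided bounds whose constants depend only on fixed parameters, never on $n$ or on the law of the sample. All risk bounds are for sufficiently large $n$.

**Lemma 1.2** ([6, 20]) *Let $0<h\le1$.*

(i) *Every $f\in B^s_{r,q}(H)$ is continuous, and $\|f\|_\infty\lesssim1$. On each interval of length $2h$ there is a polynomial $P$ of degree at most $N$ with $|f-P|\lesssim h^\sigma$.*

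(ii) *For a fixed $\chi\in C_c^\infty(\mathbb R)$, we have $\|\chi((\cdot-y)/h)\|_{B^s_{r,q}}\lesssim h^{-\sigma}$ uniformly in $y$.*

We assume only that $\omega$ is measurable and that $0<\omega_-\le\omega\le\omega_+<\infty$. We extend it to $\mathbb R$ with the same bounds. Dependence is measured by the coefficient of Cox and Grimmett [5],

$$u(k)=\max_i\sum_{j:\,|j-i|\ge k}|\operatorname{Cov}(Y_i,Y_j)|,\qquad k\ge1.\tag{2}$$

Fix $A>0$. Let $\mathcal P_n(0)$ be the set of all NA laws of $(Y_1,\dots,Y_n)$ satisfying (1) with $f\in B^s_{r,q}(H)$. For $0<a<\infty$, let $\mathcal P_n(a)$ be the subset on which $u(k)\le Ak^{-a}$ for all $k$. Let $\mathcal P_n(\infty)$ be the subset on which $u(k)\le Ae^{-k/A}$ for all $k$. As in [9], stationarity is not assumed.

### 1.2 Estimators and theorems

For $0\le a<\infty$ put $a^*=(5+\sqrt{17})/4$ and

$$\gamma=\begin{cases}0,&a\le1,\\[2pt] \dfrac{2(a-1)}{a+1},&1\le a\le a^*,\\[8pt] 1-\dfrac1{2a},&a\ge a^*,\end{cases}
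\qquad
\theta=\min\Big\{\frac{\sigma p}{2\sigma+2-\gamma},\ \max(a,1)+\frac{\sigma p-1}{2\sigma+2}\Big\}.\tag{3}$$

For $a\ge1$, $\gamma$ is the smaller of $2(a-1)/(a+1)$ and $1-1/(2a)$. In particular, $a(2-\gamma)\ge2+\gamma$ in this range.

To avoid dividing by a possibly irregular $\omega$, we use local polynomial kernels (see [21]) with weight $\omega$. For $h=2^{-j}$, $j\ge0$, and $\mathbf v(x)=(1,x,\dots,x^N)^\top$, define
$$\mathcal M=\int(1-|x|)_+\,\omega(y+hx)\,\mathbf v(x)\mathbf v(x)^\top dx,\qquad
K_{j,y}(y+hx)=\frac{(1-|x|)_+}{h}\,\mathbf v(0)^\top\mathcal M^{-1}\mathbf v(x).$$
The eigenvalues of $\mathcal M$ are bounded below. Hence $hK_{j,y}$ is uniformly bounded, is supported in $[y-h,y+h]$, and has Lipschitz constant $\lesssim1/h$. Also $\int K_{j,y}P\omega=P(y)$ for polynomials $P$ of degree at most $N$. By Lemma 1.2, the numbers $\alpha_j=\mathbb EK_{j,y}(Y_1)$ and $d_j=\alpha_j-\alpha_{j-1}$ satisfy

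$$|\alpha_j-f(y)/\mu|\le C_02^{-j\sigma},\qquad|d_j|\le C_02^{-j\sigma}.\tag{4}$$

We estimate $\alpha_j$ by a median of means [14]. Let $J$ be the least odd integer with $J\ge25p\ln n$, let $n_0=\lfloor n/(2J)\rfloor$, and let $\mathcal B_b=\{(2b-2)n_0+1,\dots,(2b-1)n_0\}$. Put
$$\widehat\alpha_j=\operatorname*{median}_{1\le b\le J}\ \frac1{n_0}\sum_{i\in\mathcal B_b}K_{j,y}(Y_i),\qquad\widehat d_j=\widehat\alpha_j-\widehat\alpha_{j-1}.$$

Write $[x]_M$ for the point of $[-M,M]$ nearest to $x$. Let $h_*=n^{-1/(2\sigma+2-\gamma)}$, and let $j_*$ be the largest integer with $2^{-j_*}\ge h_*$. The clipping estimator of $f(y)/\mu$ is

$$\widetilde f^{\,\rm clip}(y)=\widehat\alpha_0+\sum_{j=1}^{j_*}[\widehat d_j]_{C_02^{-j\sigma}}.\tag{5}$$

For $a<\infty$, a *variance profile* is a function $V(w)=w^\beta$ with $\beta=0$ or $0<\beta<\gamma$. For $a=\infty$, it is $V(w)=w\ln n$. Given a profile, let $t_j=\kappa2^j\sqrt{V(2^{-j})\ln n/n}$ and $j_1=\lfloor\log_2n\rfloor$. Hard thresholding [7] gives

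$$\widetilde f^{\,\rm thr}(y)=\Big[\widehat\alpha_0+\sum_{j=1}^{j_1}\widehat d_j\,1_{\{|\widehat d_j|>t_j\}}\Big]_{\ln n}.\tag{6}$$

In both cases the estimator of $f$ is $\widehat f=\widetilde f/\max\{\int_0^1\widetilde f,\,1/\omega_+\}$.

**Theorem 1** *Let $0\le a<\infty$, $1\le p<\infty$ and $\varepsilon>0$. Then*

$$\sup_{y\in[0,1]}\ \sup_{\mathcal P_n(a)}\mathbb E|\widehat f^{\,\rm clip}(y)-f(y)|^p\lesssim n^{-\theta+\varepsilon}.\tag{7}$$

*There is $H_0=H_0(s,r,q)$ such that, for every $H>H_0$ and $y_0\in(0,1)$,*

$$\inf_{\widehat f}\ \sup_{\mathcal P_n(a)}\mathbb E|\widehat f(y_0)-f(y_0)|^p\gtrsim n^{-\theta-\varepsilon},\tag{8}$$

*where the infimum is over all estimators.*

**Theorem 2** *Let $1\le p<\infty$ and let $\kappa$ be large enough. If $3+p/2<a<\infty$ and $V(w)=w^\beta$ with $0<\beta<\gamma$, then*

$$\sup_{y\in[0,1]}\ \sup_{\mathcal P_n(a)}\mathbb E|\widehat f^{\,\rm thr}(y)-f(y)|^p\lesssim\Big(\frac{\ln n}n\Big)^{\frac{\sigma p}{2\sigma+2-\beta}}.\tag{9}$$

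*If $V(w)=w\ln n$, then*

$$\sup_{y\in[0,1]}\ \sup_{\mathcal P_n(\infty)}\mathbb E|\widehat f^{\,\rm thr}(y)-f(y)|^p\lesssim\Big(\frac{\ln^2n}n\Big)^{\frac{\sigma p}{2\sigma+1}}.\tag{10}$$

*Remark 1* The minimax risk is $n^{-\theta+o(1)}$, and $\theta<\sigma p/(2\sigma+1)$ for every finite $a$. Thus Theorem 1 of [9], read with constants that depend only on the class (as in its proof), fails already for $\omega\equiv1$, and no other estimator can rescue it. As usual for minimax bounds, the laws used to prove (8) depend on $n$.

*Remark 2* The estimator (6) does not use $s$, $r$ or $q$. It needs only the degree $N$, the decay condition and, through $\kappa$, a bound for $\|f\|_\infty$. As $\beta\uparrow\gamma$, the exponent in (9) tends to the optimal one. The power of $\ln n$ in (10) is less than $p$, compared with $3p/2$ in [9]. It is twice the power in [2], where a condition on pairs is imposed. We do not claim that it is optimal, and we do not determine the factor $n^{o(1)}$ in Theorem 1.

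## 2 Auxiliary lemmas

Lemmas 2.1–2.4 serve the upper bounds, and Lemma 2.5 serves the lower bound. Let $\mathcal L$ be the class of functions that are nondecreasing and 1-Lipschitz in each argument. Part (i) of the first lemma is due to Newman [15]. Part (ii) is a one-sided refinement, in which the larger Lipschitz constant appears only once.

**Lemma 2.1** *Let the $Y_i$ be NA, let $B,B'$ be disjoint, and put $c=\sum_{i\in B,j\in B'}|\operatorname{Cov}(Y_i,Y_j)|$.*

(i) *If $F$ and $G$ are respectively $L_1$- and $L_2$-Lipschitz in each argument, then*
$$|\operatorname{Cov}(F(Y_i,i\in B),G(Y_i,i\in B'))|\le L_1L_2c.$$

(ii) *Let $\psi=\psi_1-\psi_2$, where $\psi_1,\psi_2$ are nondecreasing with Lipschitz constants $L_1,L_2$. If $F,G\in\mathcal L$, then*
$$\operatorname{Cov}\big(F(\psi(Y_i),i\in B),\,G(\psi(Y_i),i\in B')\big)\le2L_1L_2c.$$

*Proof* (i) Put $S=L_1\sum_BY_i$ and $S'=L_2\sum_{B'}Y_i$. The functions $S\pm F$ and $S'\pm G$ are nondecreasing. Add the inequalities $\operatorname{Cov}(S+F,S'\pm G)\le0$ and $\operatorname{Cov}(S-F,S'\mp G)\le0$.

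(ii) We may assume $L_1\ge L_2$, since otherwise we replace $\psi,F,G$ by $-\psi,-F(-\,\cdot),-G(-\,\cdot)$. Put $S=\sum_B\psi_2(Y_i)$ and $S'=\sum_{B'}\psi_2(Y_i)$. Suppose that increasing one $Y_i$ raises $\psi_1$ and $\psi_2$ by $x_1$ and $x_2$. Then $F+S$ changes by $t(x_1-x_2)+x_2$ for some $t\in[0,1]$. So $F+S$ is nondecreasing and $L_1$-Lipschitz in each $Y_i$, and so is $G+S'$. Now
$$\operatorname{Cov}(F,G)=\operatorname{Cov}(F+S,G+S')+\operatorname{Cov}(S,S')-\operatorname{Cov}(F+S,S')-\operatorname{Cov}(S,G+S').$$
The first two terms are nonpositive, and (i) bounds the other two. $\square$

The next lemma combines the truncation of Fuk and Nagaev [8] with Lindeberg's replacement method.

**Lemma 2.2** *Let $X_1,\dots,X_R$ be bounded and centered. Suppose that*
$$\operatorname{Cov}(F(X_1,\dots,X_{b-1}),G(X_b))\le\Theta_b\qquad\text{for all }F,G\in\mathcal L,\ 2\le b\le R.$$
*For $M,\Lambda>0$ put $\Theta=\sum_b\Theta_b$ and $v=\sum_b\mathbb E\min(X_b^2/M^2,1)$. Then, with an absolute constant,*
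$$\mathbb E\Big(\Big|\sum_bX_b\Big|-\Lambda M\Big)_+^2\lesssim M^2e^{2v-\Lambda}+\sum_b\mathbb E(|X_b|-M)_+^2+\Theta.$$

*Proof* By scaling take $M=1$. Put $U_b=[X_b]_1-\mathbb E[X_b]_1$. Both $U_b$ and $X_b-U_b$ are centered functions of $X_b$ of class $\mathcal L$. Hence
$$\mathbb E\Big(\sum_b(X_b-U_b)\Big)^2\le\sum_b\mathbb E(|X_b|-1)_+^2+2\Theta.$$
The hypothesis is unchanged when all signs are reversed. It therefore remains to bound $\mathbb E(\sum_bU_b-\Lambda)_+^2$.

Let $\Gamma(x)=\int_{-\infty}^x\ln(1+e^t)\,dt$. Then $x_+^2/2\le\Gamma(x)\le e^x$, and $\Gamma''$ is the logistic function $\lambda(x)=e^x/(1+e^x)$. Summing a geometric series gives
$$\lambda(x+t)=\sum_{j\ge0}\lambda(x+2)^{j+1}\,e^{t-2}(1-e^{t-2})^j,\qquad|t|\le2.$$
Integrating in both variables, we get
$$\Gamma(x+t)-\Gamma(x)-\Gamma(t)+\Gamma(0)=\sum_{j\ge0}(1-e^{-4})^jF_j(x)G_j(t),\qquad|t|\le2,$$
with $F_j,G_j\in\mathcal L$ vanishing at $0$. Let $U_b^*$ be mutually independent copies of the $U_b$, independent of the original variables. Since $|U_b|\le2$, for every constant $z$ and $S=z+U_1+\dots+U_{b-1}$ we have
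$$\mathbb E\Gamma(S+U_b)-\mathbb E\Gamma(S+U_b^*)=\sum_j(1-e^{-4})^j\operatorname{Cov}(F_j(S),G_j(U_b))\le e^4\Theta_b.$$
Replace $U_R,U_{R-1},\dots$ in turn, conditioning on the copies already inserted. As $e^x\le1+x+2x^2$ for $|x|\le2$,
$$\mathbb E\Gamma\Big(\sum_bU_b-\Lambda\Big)\le e^{-\Lambda}\prod_b\mathbb Ee^{U_b}+e^4\Theta\le e^{2v-\Lambda}+e^4\Theta.\qquad\square$$

We use the two lemmas together as follows. Let $\psi$ be as in Lemma 2.1(ii), let $\chi\in\mathcal L$, and let $B_1,B_2,\dots$ be blocks at mutual distance at least $k$. Then the variables $X_b=\chi(S_{B_b}(\psi))-\mathbb E\chi(S_{B_b}(\psi))$ satisfy the hypothesis of Lemma 2.2 with

$$\Theta\le2L_1L_2\,u(k)\sum_b|B_b|.\tag{11}$$

We denote by $\rho_{x,\ell}(y)=\min\{1,(y-x)_+/\ell\}$ the ramp on $[x,x+\ell]$. A unimodal function $\psi:\mathbb R\to[0,1]$ is the average $\int_0^11_{\{\psi>t\}}dt$ of indicators of intervals. By Jensen's inequality, bounds for convex functions of $S_B(1_I)$ therefore pass to $S_B(\psi)$.

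**Lemma 2.3** *Let $B$ be a block and $I$ an interval. On $\mathcal P_n(a)$ with $a<\infty$, if $\beta=0$ or $0<\beta<\gamma$, then*

$$\mathbb ES_B(1_I)^2\lesssim|B|\,|I|^\beta.\tag{12}$$

*On $\mathcal P_n(\infty)$, we have $\mathbb ES_B(1_I)^2\lesssim|B|\,|I|\ln(e/|I|)$ for $|I|\le1$.*

*Proof* Lemma 1.1 gives (12) for $\beta=0$, and hence also for $|I|\ge1$.

Call $\psi:\mathbb R\to[0,1]$ an *$h$-bump* if it is $1/h$-Lipschitz and vanishes outside an interval of length $h$. Telescope the functions $\min\{1,2^j\operatorname{dist}(\cdot,I^c)/|I|\}$, $j\ge1$. This writes $1_I$, almost everywhere, as a sum over $j\ge0$ of two $2^{-j}|I|$-bumps each. By Minkowski's inequality, it suffices to prove the remaining bounds for $h$-bumps, with $h$ in place of $|I|$. By Lemma 1.1 we may assume that $h$ is small.

For an $h$-bump, Lemma 2.1(i) gives $\mathbb ES_B(\psi)^2\lesssim|B|(kh+u(k)h^{-2})$ for every $k$. The choice $k=\lceil3A\ln(e/h)\rceil$ settles the case $a=\infty$.

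Now let $1<a<\infty$, and suppose that (12) holds for some $\beta\in[0,\gamma)$. We prove it for all positive exponents below
$$\beta'=\min\Big\{1-\frac1{2a},\ \frac{(a-1)(2+\beta)}{2a}\Big\}.$$
This is enough. Indeed, $\beta'$ is continuous in $\beta$ and $\beta<\beta'\le\gamma$, so the supremum of the valid exponents cannot be less than $\gamma$.

• *Choice of scales.* Fix a small $\varepsilon>0$ and put
$$m=\lceil h^{\beta'-1}\rceil,\quad R=\lceil h^{-\varepsilon}\rceil,\quad\Lambda=\ln^2h,\quad k_l=m^2R^l,\quad m_l=m(9\Lambda)^{l+1}.$$
Let $L$ be the largest integer with $k_L\le m/h$. Then $0\le L\le1/\varepsilon$. For $0\le l\le L$ let
$$w_l=\max\{m/k_l,\ (m^2/k_l)^{1/\beta}\},$$
where the second entry is omitted if $\beta=0$. We have $w_l\ge h$ and $w_l\le w_{l-1}/R$. We claim that

$$\frac{k_l^{1-a}}{mw_l}\le m^{1-2a}\max\{1,h^{(a-1)\beta-1}\}\le h^{\beta'}.\tag{13}$$

If $k_l\ge m^2h^{-\beta}$, the first inequality follows from $w_l\ge h$. Otherwise use $w_l\ge(m^2/k_l)^{1/\beta}$. The resulting bound is a power of $k_l$, so it is enough to evaluate it at $m^2$ and $m^2h^{-\beta}$, which gives the two entries of the maximum. The second inequality follows from $m\ge h^{\beta'-1}$ and $2a\beta'=\min\{2a-1,(a-1)(2+\beta)\}$.

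• *A recursion over the scales.* Define
$$Q_l=\sup\big\{\mathbb E(|S_B(1_I)|-m_l)_+^2:\ B\text{ a block},\ |B|\le k_l,\ |I|\le w_l\big\}.$$
Lemma 1.1 gives $Q_0\le4m^4e^{-\Lambda^2}\lesssim h$.

Let $l\ge1$, $|B|\le k_l$, and $I=[x_1,x_2]$ with $|I|\le w_l$. Put $\ell=m/k_l\le w_l$. Then
$$\rho_{x_1,\ell}-\rho_{x_2-\ell,\ell}\le1_I\le\rho_{x_1-\ell,\ell}-\rho_{x_2,\ell},$$
and the difference of the outer functions has integral $2\ell$. Since $g$ is bounded and $|B|\ell\le m$,
$$|S_B(1_I)|\le Cm+\sum_\psi|S_B(\psi)|.$$
Here the sum runs over the four functions
$$\psi=\rho_{x,\ell}-\rho_{x_2+\ell,w_l},\qquad x\in\{x_1-\ell,\ x_1,\ x_2-\ell,\ x_2\}.$$
Each of them is unimodal, takes values in $[0,1]$, and has support of length at most $4w_l\le w_{l-1}$.

Cut $B$ into at most $R$ consecutive blocks $B_b$ of length $k_{l-1}$, the last possibly shorter. For each $\psi$, apply Lemma 2.2 with $M=m_{l-1}$ to $X_b=S_{B_b}(\psi)$, separately for odd and even $b$. We have
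$$\sum_b\mathbb EX_b^2\lesssim k_lw_l^\beta,\qquad\sum_b\mathbb E|X_b|\lesssim k_lw_l.$$
By the definition of $w_l$, either the first sum is $\lesssim m^2$ or the second is $\lesssim m$. In both cases $v\lesssim1$. Also $\mathbb E(|X_b|-M)_+^2\le Q_{l-1}$. Finally, (11) and (13) give
$$\Theta\lesssim\frac{k_l\,k_{l-1}^{-a}}{\ell w_l}\le R^ak_lh^{\beta'}.$$
There are eight sums in all, and $8\Lambda m_{l-1}+Cm\le m_l$. Hence
$$Q_l\lesssim h+RQ_{l-1}+R^ak_lh^{\beta'}.$$
Since $L\le1/\varepsilon$, induction yields $Q_l\lesssim R^ak_lh^{\beta'}$ for all $l\le L$.

• *An upper bound for the variance.* Let $\psi$ be an $h$-bump vanishing outside $I$, where $|I|=h$. First let $|B|\le k_L$. Taking the least $l$ with $|B|\le k_l$, and using $Q_0\lesssim h$ if $l=0$, we obtain
$$\mathbb E(|S_B(1_I)|-m_L)_+^2\lesssim R^{a+1}|B|h^{\beta'}.$$
The count $T=\sum_B1_I(Y_i)$ has mean $\lesssim|B|h\le m$, so $\mathbb ET\le m_L$. From $T^2\le4m_LT+4(T-2m_L)_+^2$ and $m_Lh\lesssim Rh^{\beta'}$ it follows that
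$$\mathbb ES_B(\psi)^2\le\mathbb ET^2\lesssim R^{a+1}|B|h^{\beta'}.$$
Cut a general block into blocks of length $k_L$, and treat the odd and even ones separately. Lemma 2.1(i) gives
$$\mathbb ES_B(\psi)^2\lesssim|B|\big(R^{a+1}h^{\beta'}+k_L^{-a}h^{-2}\big)\lesssim|B|\,h^{\beta'-(a+1)\varepsilon}.$$
The last step uses $k_L\ge h^{\beta'-2}/R$ and $a(2-\beta')\ge2+\beta'$. As $\varepsilon$ is arbitrary, the lemma follows. $\square$

**Lemma 2.4** *Let $V$ be a variance profile for $a\in[0,\infty]$. There is a constant $\kappa_0$ such that, on $\mathcal P_n(a)$,*
$$\mathbb P\{|\widehat\alpha_j-\alpha_j|>x\}\lesssim n^{-p}+\frac{u(n_0)}{nx^2h^3w}$$
*whenever $w\ge h=2^{-j}\ge1/n$ and $nh^2x^2\ge\kappa_0^2V(w)\ln n$.*

*Proof* Write $hK_{j,y}=\psi^+-\psi^-$ by the Jordan decomposition. The functions $\psi^\pm$ have Lipschitz constant $\lesssim1/h$, and they increase on $[y-h,y+h]$ from $0$ to a common value $c\lesssim1$. The functions $\psi^\pm-c\rho_{y+h,w}$ are nonnegative and unimodal, with support of length at most $3w$. Their difference is $hK_{j,y}$.

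Put $M=n_0hx/4$. If $|\widehat\alpha_j-\alpha_j|>x$, then $|S_{\mathcal B_b}(hK_{j,y})|>4M$ for at least $J/2$ values of $b$. So one of the four functions $\psi=\pm(\psi^+-c\rho_{y+h,w})$, $\pm(\psi^--c\rho_{y+h,w})$ satisfies $S_{\mathcal B_b}(\psi)>2M$ for at least $J/8$ values of $b$. We bound the probability of this event for each $\psi$.

By Lemma 2.3 and Chebyshev's inequality, if $\kappa_0$ is large enough,
$$\mathbb P\{S_{\mathcal B_b}(\psi)>M\}\le Cn_0V(w)/M^2\le1/100.$$
Let $\chi(t)=\min\{M,(t-M)_+\}$, and define $X_b$ as in (11) for the blocks $\mathcal B_b$. Then $|X_b|\le M$, $v\le J/100$ and $\Theta\lesssim Jn_0u(n_0)/(hw)$. On the event in question,
$$\sum_bX_b\ge\Big(\frac18-\frac1{100}\Big)JM\ge\Big(\frac1{16}+\frac1{20}\Big)JM.$$
Lemma 2.2 with $\Lambda=J/16$ and Markov's inequality bound its probability by a constant times $e^{-J/25}+\Theta/(JM)^2$. Since $J\ge25p\ln n$ and $Jn_0\sim n$, this is the claim. $\square$

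We now prepare the lower bound. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put
$$F_*(y)=\Phi\Big(\ln\frac y{1-y}\Big),\qquad f_*=F_*',\qquad0<y<1.$$
Extended by zero, $f_*$ belongs to $C_c^\infty(\mathbb R)$. We take $H_0=\|f_*\|_{B^s_{r,q}}$. Let $g_*=\omega f_*/\mu_*$ be the corresponding density (1), and let $G_*$ be its distribution function.

The function $\varphi\circ\Phi^{-1}$ is concave and symmetric, and it vanishes at $0$ and $1$. Since $G_*\sim F_*$ and $1-G_*\sim1-F_*$,
$$\varphi(\Phi^{-1}(G_*(y)))\lesssim\varphi(\Phi^{-1}(F_*(y)))=y(1-y)f_*(y)\lesssim g_*(y).$$
Hence $G_*^{-1}\circ\Phi$ is Lipschitz. Fix $y_0\in(0,1)$ and a compact interval $\mathcal U\subset(0,1)$ with $x_0=G_*(y_0)$ in its interior.

Let $X_i=(\xi_i,Z_i)\in\mathbb R\times\mathbb R^d$ be jointly Gaussian and identically distributed. Suppose that each $X_i$ has a density, and that $\xi_i$ is standard normal and independent of $Z_i$. Let $\Sigma_{ij}$ be the cross-covariance matrix of $X_i$ and $X_j$.

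Let $D(x,z)$ be a $C^1$ function with bounded gradient, such that $D(x,z)=0$ for $x\notin\mathcal U$ and $\partial_xD\le1/2$. Define $U=U(\xi,z)$, $W=W(\xi,z)$ and the sample by

$$U-D(U,z)=\Phi(\xi),\qquad W=\Big(1,\frac{\nabla_zD(U,z)}{\varphi(\xi)}\Big),\qquad Y_i=G_*^{-1}(U(X_i)).\tag{14}$$

Note that $U\in\mathcal U$ exactly when $\Phi(\xi)\in\mathcal U$, and then $\varphi(\xi)\sim1$. For an independent copy $X'$ of $X=(X_i)$, put $X^t=\mathbb EX+t(X-\mathbb EX)+\sqrt{1-t^2}\,(X'-\mathbb EX)$.

**Lemma 2.5** *The distribution function of $U(X_i)$ is $x-\mathbb ED(x,Z_i)$. If*

$$W(\xi,z)^\top\Sigma_{ij}W(\xi',z')\le0\qquad\text{for all }i\ne j\text{ and all }(\xi,z),(\xi',z'),\tag{15}$$

*then the $Y_i$ are NA, and for $i\ne j$*

$$|\operatorname{Cov}(Y_i,Y_j)|\lesssim\sup_{0\le t\le1}\mathbb E\big|W(X_i)^\top\Sigma_{ij}W(X_j^t)\big|.\tag{16}$$

*Proof* The first claim follows by conditioning on $Z_i$. By implicit differentiation, $T=G_*^{-1}\circ U$ satisfies almost everywhere
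$$\nabla T=\frac{(G_*^{-1})'(U)\,\varphi(\xi)}{1-\partial_xD(U,z)}\,W.$$
The scalar factor is nonnegative and $\lesssim1$. For $U\in\mathcal U$ this is clear, and otherwise it follows from the Lipschitz property of $G_*^{-1}\circ\Phi$.

We use Gaussian interpolation, in the manner of Pitt [16]. For Lipschitz functions $F,G$ that are almost surely differentiable at $X$, the covariance identity [10] states that
$$\operatorname{Cov}(F(X),G(X))=\int_0^1\sum_{i,j}\mathbb E\big[\nabla_iF(X)^\top\Sigma_{ij}\nabla_jG(X^t)\big]\,dt.$$
Apply it to smooth, nondecreasing Lipschitz functions of disjoint groups of the $T(X_i)$. Every term is nonpositive by (15). Such test functions suffice in Definition 1.1, by the usual approximation. The same identity applied to $T(X_i)$ and $T(X_j)$ gives (16). $\square$

## 3 Proof of theorems

Since $\int_0^1f/\mu=1/\mu\ge1/\omega_+$, both estimators satisfy
$$|\widehat f(y)-f(y)|\lesssim|\widetilde f(y)-f(y)/\mu|+\int_0^1|\widetilde f-f/\mu|.$$
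By Jensen's inequality, it is enough to prove the upper bounds for $\widetilde f(y)-f(y)/\mu$, uniformly in $y$. We write $e_j=\widehat\alpha_j-\alpha_j$.

*Proof of (7)* By (4), (5) and $|e_0|\lesssim1$,

$$|\widetilde f^{\,\rm clip}(y)-f(y)/\mu|\lesssim h_*^\sigma+\sum_{j=0}^{j_*}\min\{|e_j|,2^{-j\sigma}\}.\tag{17}$$

We show that, for $h=2^{-j}\ge h_*$,

$$x^p\,\mathbb P\{|e_j|>x\}\lesssim n^{-\theta+2\varepsilon}\qquad\text{if }n^\varepsilon h_*^\sigma\le x\le h^\sigma.\tag{18}$$

Put $z=nh^2x^2/(\kappa_0^2\ln n)$. The definition of $h_*$ gives $z\ge n^\varepsilon h^\gamma$.

• *The case $z\ge1$.* This case always occurs when $a\le1$. Apply Lemma 2.4 with $V\equiv1$ and let $w\to\infty$. We get $\mathbb P\{|e_j|>x\}\lesssim n^{-p}$, which gives (18) because $\theta<p/2$.

• *The case $z<1$.* Here $a>1$. Choose $0<\beta<\gamma$ with $\gamma-\beta\le\varepsilon$ and $1/\beta-1/\gamma\le\varepsilon/2$, and put $w=z^{1/\beta}$. Then $w\ge h$ and $w\ge n^{-\varepsilon/2}z^{1/\gamma}$. Let $t=x^{1/\sigma}\le h$. Lemma 2.4 gives
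$$x^p\,\mathbb P\{|e_j|>x\}\lesssim n^{-p}+n^{\varepsilon-1-a}x^{p-2}h^{-3}(nh^2x^2)^{-1/\gamma}\le n^{-p}+n^\varepsilon\Pi(t),$$
where
$$\Pi(t)=n^{-a}t^{\sigma p-1}(nt^{2\sigma+2})^{-1-1/\gamma}.$$
We have $h_*\le t\le(\kappa_0^2\ln n/n)^{1/(2\sigma+2)}$. As $\Pi$ is a power function, it is largest at an endpoint. At the left endpoint,
$$\Pi(h_*)=n^{-a}h_*^{\sigma p-2-\gamma}\le h_*^{\sigma p}\le n^{-\theta},$$
because $n^{-a}\le h_*^{a(2-\gamma)}\le h_*^{2+\gamma}$. At the right endpoint, $\Pi$ is of order $n^{-a-(\sigma p-1)/(2\sigma+2)}\le n^{-\theta}$ times a power of $\ln n$. This proves (18).

Integrating (18) against $dx/x$ gives
$$\mathbb E\min\{|e_j|,h^\sigma\}^p\lesssim n^{-\theta+p\varepsilon}+n^{-\theta+2\varepsilon}\ln n.$$
There are $O(\ln n)$ terms in (17), and $\varepsilon$ is arbitrary. Hence (7) holds. $\square$

*Proof of (8)* For $a<1$ we have $\mathcal P_n(1)\subset\mathcal P_n(a)$, and $\theta$ is the same as for $a=1$. So we assume $a\ge1$.

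Let $\chi\ge0$ be smooth and supported in $[-1,1]$, with $\chi(0)>0$. For $0<h\le w\to0$, let $b_1$ and $b_2$ be the multiples of $\chi((y-y_0)/h)$ and $\chi((y-y_0+2w)/w)$ for which $\int\omega b_1=\int\omega b_2=1$. Define $\Psi=\Psi_{h,w}$ by
$$\Psi(G_*(y))=\int_0^y\omega\,(b_2-b_1).$$
Its derivative $\mu_*((b_2-b_1)/f_*)\circ G_*^{-1}$ is continuous. The function $\Psi$ is supported within $O(w)$ of $x_0$. It rises from $0$ to $1$ with slope $O(1/w)$, and then falls to $0$ with slope $O(1/h)$.

If $U$ has distribution function $x-\Delta\Psi(x)$, then $G_*^{-1}(U)$ has density (1) with $f=f_\Delta$, the normalized version of $f_*+\mu_*\Delta(b_1-b_2)$. The normalizing constant is $1+O(\Delta)$. By Lemma 1.2(ii) and $H>H_0$,

$$0\le\Delta=o(h^{\sigma+1})\quad\Longrightarrow\quad f_\Delta\in B^s_{r,q}(H)\ \text{ and }\ |f_\Delta(y_0)-f_*(y_0)|\sim\Delta/h.\tag{19}$$

Denote the left side of (8) by $\mathcal R_n$. Suppose that two laws in $\mathcal P_n(a)$ correspond to $f_*$ and $f_\Delta$, and that their total variation distance tends to zero. Then Le Cam's two-point bound [21] gives $\mathcal R_n\gtrsim(\Delta/h)^p$.

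Below, a *$k$-cell* is a block $\{ik+1,\dots,(i+1)k\}$ with $i\ge0$. We construct infinite sequences and keep their first $n$ terms.

• *A lower bound from nested cells.* In this construction, the positive dependence created at each scale is dominated by negative dependence from the preceding scale. Fix $0<\nu<4/(a+1)$, so that $\nu<2$, and a large integer $L$. Put
$$h=n^{-1/(2\sigma+\nu)},\qquad R=\lceil h^{-\nu/L}\rceil,\qquad k_l=R^l,\qquad w_l=h(6\sqrt R)^{L-l}.$$
Then $k_L\sim h^{-\nu}$ and $w_l^2\sim h^{2-\nu}/k_l$. We take $L$ so large that

$$R^{1+a}w_1\to0,\qquad Rh^{4-\nu(a+1)}\to0.\tag{20}$$

Let $c_0=w_1$, and let $c_l=1/R$ for $1\le l<L$. Take independent Gaussian sequences $Z^0,\dots,Z^L$ with unit variances, where $Z^l$ is constant on each $k_l$-cell.

For $l<L$, the sequence $Z^l$ is centered, and its values in different $k_{l+1}$-cells are independent. Its values on different $k_l$-cells inside one $k_{l+1}$-cell have correlation $-c_l$. This is possible because $Rc_l\le1$. The values of $Z^L$ on the $k_L$-cells are independent with mean $\tau\in\{0,h^\sigma/\ln n\}$. Set $\xi_i=Z_i^0$ and $Z_i=(Z^1_i,\dots,Z^L_i)$.

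Let $\Psi_L=\Psi_{h,h}$. For $1\le l<L$, let $\Psi_l$ be a $C^1$ function with values in $[0,1]$ and $|\Psi_l'|\lesssim1/w_l$, equal to $1$ within $w_l/2$ of $x_0$ and to $0$ beyond distance $w_l$. For large $n$ we have $\Psi_{l+1}\le\Psi_l$. With $P_l(z)=\prod_{i=1}^l\cosh^{-2}z_i$ and $P_0=1$, define
$$D(x,z)=c\sum_{l=1}^Lw_l\Psi_l(x)P_{l-1}(z)\tanh z_l.$$
The constant $c>0$ is chosen so that $|\partial_xD|\le1/2$. Define the sample by (14).

We have $|\partial_{z_l}P_{i-1}|\le2P_l$ for $i>l$, and $\sum_{i>l}w_i\le w_l/(3\sqrt R)$. Therefore
$$\tfrac12cw_l\Psi_lP_l\le\partial_{z_l}D\le\tfrac32cw_l\Psi_lP_l.$$
Thus the coordinates $W_0=1,W_1,\dots,W_L$ of $W$ are nonnegative, and
$$\sum_{i>l}W_i\le\sqrt{c_l}\,W_l,\qquad0\le l<L.$$
For $l=0$ this holds because the left side is $O(w_1)=o(\sqrt{c_0})$.

Indices in different $k_L$-cells have $\Sigma_{ij}=0$. Any other pair $i\ne j$ lies in different $k_l$-cells of one $k_{l+1}$-cell, for a unique $l<L$. For such a pair, writing $W'=W(\xi',z')$,
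$$W^\top\Sigma_{ij}W'=-c_lW_lW_l'+\sum_{l'>l}W_{l'}W'_{l'}\in[-c_lW_lW'_l,\,0].$$
So the sample is NA by Lemma 2.5.

If $l=0$, then (16) gives $|\operatorname{Cov}(Y_i,Y_j)|\lesssim w_1$. Let $l\ge1$. Then $\xi_i$ and $\xi_j^t$ are independent of each other and of $(Z_i,Z_j^t)$. Moreover $W_l\lesssim w_l$, and for fixed $z$ the function $W_l$ vanishes unless $\Phi(\xi)$ lies in an interval of length $3w_l$. Hence (16) gives $|\operatorname{Cov}(Y_i,Y_j)|\lesssim w_l^4/R$.

Each index belongs to at most $k_{l+1}$ pairs of level $l$, all at distance less than $k_{l+1}$. By (20),
$$\sup_kk^au(k)\lesssim R^{1+a}w_1+\sum_{l=1}^{L-1}\frac{k_{l+1}^{1+a}w_l^4}R\lesssim R^{1+a}w_1+Rh^{4-2\nu}k_L^{a-1}\to0.$$

By independence and symmetry, $\mathbb ED(x,Z_i)=\Delta\Psi_{h,h}(x)$ with $\Delta\sim h\tau$. By (19), both laws belong to $\mathcal P_n(a)$. Their Kullback–Leibler divergence is at most that of the underlying Gaussian variables, namely $\lceil n/k_L\rceil\tau^2/2\lesssim(\ln n)^{-2}$. By Pinsker's inequality and the two-point bound,

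$$\mathcal R_n\gtrsim(\ln n)^{-p}\,n^{-\sigma p/(2\sigma+\nu)}\qquad\text{for every }0<\nu<\frac4{a+1}.\tag{21}$$

• *A construction with rare cells.* Let $k\ge2$, let $\pi_n$ be a fixed negative power of $n$, and put
$$z_n=\sqrt{2\ln(1/\pi_n)},\qquad\iota=\frac1{\sqrt k\,\ln n},\qquad\delta=\frac\iota{\ln n}.$$
Let the $\xi_i$ be independent standard normal variables. Attach to each $k$-cell $B$ an independent normal variable $\zeta_B$ with variance $1$ and mean $\tau\in[0,1]$. Set
$$Z_i=\zeta_B-\iota\sum_{j\in B\setminus\{i\}}\xi_j,\qquad i\in B.$$
The event $\mathcal E$ that $|Z_i-\zeta_B|\le1$ for all $i\le n$ depends only on the $\xi_j$, and $\mathbb P(\mathcal E^c)\le2ne^{-(\ln n)^2/2}\to0$.

Let $\eta(z)=\eta_0(z-z_n)$, where $\eta_0$ is smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $\bar\eta$ be the value of $\mathbb E\eta(Z_i)$ when $\tau=0$. Since $\operatorname{Var}Z_i\to1$, we have, uniformly in $\tau$,

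$$\bar\eta=\pi_nn^{o(1)},\qquad\mathbb E\eta'(Z_i)=\pi_nn^{o(1)}.\tag{22}$$

Define the sample by (14) with
$$D(x,z)=\delta\,(\eta(z)-\bar\eta)\,\Psi_{h,w}(x).$$
Then $\partial_xD\le C(\delta/w+\delta\bar\eta/h)$, which will tend to zero in both applications.

Here $W=(1,W_1)$ with $0\le W_1\lesssim\delta\eta'(z)$, so $W_1\le\iota$ for large $n$. For $i\ne j$ in one cell, $0\le\operatorname{Cov}(Z_i,Z_j)\le2$. Hence
$$W^\top\Sigma_{ij}W'=\operatorname{Cov}(Z_i,Z_j)W_1W_1'-\iota(W_1+W_1')\in[-\iota(W_1+W_1'),\,0].$$
Different cells are independent, so the sample is NA. The function $W_1$ vanishes unless $|\Phi(\xi)-x_0|\lesssim w$. By (16) and (22), $|\operatorname{Cov}(Y_i,Y_j)|\le k^{-1}w\pi_nn^{o(1)}$ within a cell. Consequently

$$\sup_ll^au(l)\le k^aw\,\pi_nn^{o(1)}.\tag{23}$$

Integrating (22) over the mean of $\zeta_B$ shows that $\mathbb ED(x,Z_i)=\Delta\Psi_{h,w}(x)$ with $\Delta=\delta\tau\pi_nn^{o(1)}$.

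• *A lower bound from many cells.* In this construction take
$$h=n^{-1/(2\sigma+1+1/(2a))},\quad k=\lceil h^{-1/a}\rceil,\quad w=k^{-1/2},\quad\pi_n=h^{1-1/(2a)+\varepsilon},\quad\tau\in\{0,h^\sigma\}.$$
Then $\delta/w\to0$, while $\delta\bar\eta/h$ and the right side of (23) are $h^{\varepsilon+o(1)}$. For $\tau=h^\sigma$ we have $\Delta=h^{\sigma+1+\varepsilon+o(1)}$. So both laws belong to $\mathcal P_n(a)$.

On $\mathcal E$, the sample does not change if each $\zeta_B$ is replaced by $\max(\zeta_B,z_n-1)$. Let $\zeta$ be standard normal and $\tau=h^\sigma$. The $\chi^2$-divergence between the two laws of this censored variable is at most
$$2\,\mathbb E\big[(e^{\tau\zeta-\tau^2/2}-1)^2\,1_{\{\zeta>z_n-1\}}\big]\le\tau^2\pi_nn^{o(1)}.$$
Here the atom at $z_n-1$ contributes no more than the continuous part, by the Cauchy–Schwarz inequality. The Kullback–Leibler divergence over all cells is therefore at most
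$$\lceil n/k\rceil h^{2\sigma}\pi_nn^{o(1)}=h^{\varepsilon+o(1)}\to0.$$
Since $\mathbb P(\mathcal E^c)\to0$, the total variation distance between the two samples tends to zero. Thus

$$\mathcal R_n\gtrsim n^{-(\sigma+2\varepsilon)p/(2\sigma+1+1/(2a))}.\tag{24}$$

• *A lower bound from a single cell.* Now take
$$k=n,\qquad h=w=n^{-1/(2\sigma+2)},\qquad\pi_n=n^{-a-\varepsilon}/h,\qquad\tau=0.$$
Then $\delta=h^{\sigma+1}/\ln^2n$. By (23), the law of $Y=(Y_i)$ belongs to $\mathcal P_n(a)$, with $f=f_*$.

Let $Y'$ be built from the same $\xi_i$, with $\eta(z)$ replaced by $1$ in $D$. Its coordinates are independent, and they correspond to $f_\Delta$ with $\Delta=\delta(1-\bar\eta)$. By (19), its law also belongs to $\mathcal P_n(a)$.

We have $Y=Y'$ on $\mathcal E\cap\{\zeta_B\ge z_n+2\}$, and $\zeta_B$ is independent of $(Y',\mathcal E)$. For any estimator $T$ of $f(y_0)$, the sum of the two risks is therefore at least
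$$\mathbb P\{\zeta_B\ge z_n+2\}\ \mathbb E\Big[\big(|T(Y')-f_*(y_0)|^p+|T(Y')-f_\Delta(y_0)|^p\big)1_{\mathcal E}\Big].$$
The first factor is $\pi_nn^{o(1)}$, and the second is $\gtrsim(\delta/h)^p$. Hence

$$\mathcal R_n\gtrsim n^{-a-(\sigma p-1)/(2\sigma+2)-2\varepsilon}.\tag{25}$$

Finally, $2-\gamma=\max\{4/(a+1),\,1+1/(2a)\}$. As $\nu$ and $\varepsilon$ are arbitrary, (21) and (24) give the first entry of $\theta$, and (25) gives the second. $\square$

*Proof of (9) and (10)* Let $\kappa\ge4\kappa_0$, and let $\Omega$ be the event that $|e_j|\le t_j/4$ for all $0\le j\le j_1$. Apply Lemma 2.4 with $w=h=2^{-j}$ and $x=t_j/4$. Since $V(h)\ge h$,
$$\mathbb P(\Omega^c)\lesssim\sum_{j=0}^{j_1}\big(n^{-p}+2^{3j}u(n_0)\big)\lesssim n^{-p}\ln n+n^3u(n_0)\lesssim n^{-p/2}.$$
The last step uses $a>3+p/2$. Because of the truncation in (6), the event $\Omega^c$ contributes $O((\ln n)^pn^{-p/2})$ to the risk, which is negligible.

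The thresholds increase with $j$, so on $\Omega$ we have $|\widehat d_j-d_j|\le t_j/2$. A retained coefficient then has $|d_j|>t_j/2$, and a discarded one has $|d_j|\le3t_j/2$. Hence
$$\big|\widehat d_j1_{\{|\widehat d_j|>t_j\}}-d_j\big|\le\tfrac32\min\{|d_j|,t_j\}.$$
For large $n$, the truncation at $\ln n$ does not increase the error. By (4), on $\Omega$,
$$|\widetilde f^{\,\rm thr}(y)-f(y)/\mu|\lesssim t_0+\sum_{j\ge1}\min\{2^{-j\sigma},t_j\}+n^{-\sigma}.$$
The sum is geometric on both sides of the level at which $t_j\sim2^{-j\sigma}$. If $V(w)=w^\beta$, the right side is therefore $\lesssim(\ln n/n)^{\sigma/(2\sigma+2-\beta)}$. If $V(w)=w\ln n$, it is $\lesssim(\ln^2n/n)^{\sigma/(2\sigma+1)}$. Taking $p$th powers gives (9) and (10). $\square$
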